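\documentclass[10pt]{llncs}
\usepackage{enumerate,amsmath,amssymb}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mF}{\mathsf{F}}
\newcommand{\mR}{\mathsf{R}}

\begin{document}

\title{Collapsibility of switchable algebras:\\ undecidability and intermediate growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $\bA$ be a finite idempotent algebra, given by the tables of its operations. Zhuk's criterion decides whether $\bA$ is switchable. We prove that no algorithm decides whether $\bA$ is collapsible. Already for $2$-switchable algebras on $14$ elements with a semilattice operation, collapsibility is $\Sigma^0_2$-complete and $k$-collapsibility is $\Pi^0_1$-complete for every $k\geq 1$. The same holds for collapsibility from a $2$-element source. We also show that the collapsibility parameter needed for $\bA^m$ can be $\Theta(\log m)$, and that it can be unbounded while staying below any prescribed computable, non-decreasing, unbounded positive function. For singleton sources, and for Gap Algebras, we give decidable criteria.
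\end{abstract}

\section{Introduction}

Chen introduced two ways in which the powers of a finite idempotent algebra $\bA$ may have small generating sets. The algebra is \emph{$k$-collapsible} \cite{Chen08} if every $\bA^m$ is generated by the tuples that are constant outside at most $k$ co-ordinates. It is \emph{$k$-switchable} \cite{Chen11} if every $\bA^m$ is generated by the tuples that change value at most $k$ times when read from left to right. These formulations agree with the original ones by \cite{CMM15,CMMZ23}. Both properties give polynomially generated powers (PGP). Both also reduce the quantified constraint satisfaction problem (QCSP) over a finite subset of $\mathrm{Inv}(\bA)$ to an unquantified one, which is why they were introduced.

Switchability is well understood. Zhuk \cite{Zhuk} proved that a finite algebra is either switchable or has exponentially generated powers. For idempotent algebras he showed that the second case occurs exactly when all basic operations are $\alpha\beta$-projective, for some proper subsets $\alpha,\beta$ covering the domain. So there is a gap theorem, and one can read from the operation tables on which side of the gap an idempotent algebra lies.

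Collapsibility is the older notion, but it has had no comparable description. Chen \cite{Chen11} found a $3$-element algebra $(\{a,b,c\};r,s)$ that is switchable and not collapsible. Carvalho, Madelaine and Martin \cite{CMM15} characterised collapsibility from a singleton \emph{source}, where the repeated value of the generators is prescribed. They obtained a decision procedure for this case when $k$ is given, and raised the general decision problem in the setting of relational structures. Zhuk and Martin \cite{ZM15} showed that for a switchable Gap Algebra $\bA$, such as Chen's, every finite subset of $\mathrm{Inv}(\bA)$ has a collapsible polymorphism algebra. They also discovered a collapsible algebra for which no singleton source suffices. This leaves the question of which switchable algebras are collapsible.

We prove that this question has no effective answer. For idempotent algebras on $14$ elements, given by their tables, collapsibility is $\Sigma^0_2$-complete, and $k$-collapsibility is $\Pi^0_1$-complete for each $k\geq1$ (Theorem~\ref{thm:main}). Thus neither quantifier in ``there is $k$ such that for all $m$'' can be eliminated, and the least $k$ has no computable bound. The hard algebras are $2$-switchable and have a semilattice operation. When they are collapsible at all, they are collapsible from a $2$-element source. Since singleton sources are decidable, undecidability begins exactly with the phenomenon found in \cite{ZM15}.

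The gap theorem has no analogue either. Let $\kappa_\bA(m)$ be the least number of exceptional co-ordinates needed to generate $\bA^m$. For Gap Algebras with finitely many basic operations we show that $\kappa_\bA$ is bounded or linear. But on $6$ elements it can be $\Theta(\log m)$. The smallest generating sets closed under permutations of co-ordinates then have the intermediate size $m^{\Theta(\log m)}$ (Theorem~\ref{thm:log}). On $14$ elements, $\kappa_\bA$ can be unbounded and yet lie below any prescribed computable, non-decreasing, unbounded positive function (Corollary~\ref{cor:slow}).

The construction starts from a remark in \cite{ZM15}, that Chen's $4$-ary operation $r$ is a generalised Hubie-pol. Indeed $r$ stays surjective when any one argument is fixed as in $aabb$. This does not give collapsibility, since $r(a,a,b,b)$ is the absorbing element $c$. We arrange for $aabb$ to produce new elements instead. To exploit them one must convert almost all occurrences of $a$ in a tuple into new elements, and this amounts to winning an auxiliary game. The auxiliary game, in turn, tests whether the values of a weighted automaton are bounded away from zero.

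Several ingredients come from elsewhere. Games with many identical tokens, and the strategy of spreading them evenly, appear in the population control problem of Bertrand et al.\ \cite{BDGGG}, which is decidable. A race between two decaying quantities underlies Gimbert and Oualhadj's proof that the value~$1$ problem for probabilistic automata is undecidable \cite{GO}. For weighted automata the corresponding problem is called zero isolation \cite{CLMPW}. Completing partial operations by one new element is a device used for growth rates by Kearnes, Kiss and Szendrei \cite{KKS}. The closest algebraic undecidability result that we know is Mar\'oti's on partial near-unanimity terms \cite{Maroti}. There the algebras are not idempotent and their size is unbounded.

All our results concern algebras presented by operations, which is the setting of Zhuk's criterion. We make no claim that the algebras are finitely related, or that $14$ is the least possible size. The last section gives the criteria for singleton sources and for Gap Algebras.

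\section{Preliminaries}

Algebras are finite and idempotent, and have finitely many basic operations. Logarithms are to base $2$. Let $\bA$ have domain $A$ and let $X\subseteq A$. We write $T(m,k,X)$ for the set of tuples in $A^m$ in which some element of $X$ occupies at least $m-k$ co-ordinates. The algebra is \emph{$k$-collapsible from source $X$} if $T(m,k,X)$ generates $\bA^m$ for every $m$. Omitting $k$ means ``for some $k$'', and omitting $X$ means $X=A$. Let $\kappa_\bA(m)$ be the least $k$ for which $T(m,k,A)$ generates $\bA^m$. Then $\bA$ is collapsible iff $\kappa_\bA$ is bounded.

This agrees with the definition by composition of adversaries in \cite{Chen08,ZM15}, with the same $k$ and $X$. A term composing the full adversary clearly generates every tuple. Conversely, consider the tuple made of $m$ blocks, each listing all of $A$. A term generating it from $T(m|A|,k,X)$ composes the full adversary of length $m$.

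We describe generation by a game. Let $Q$ be a finite set. A \emph{move} with $n$ columns is a set of \emph{rows} $(x;y_1,\ldots,y_n)$ with entries in $Q$, and $x$ is the \emph{head} of the row. Fix finitely many moves. A \emph{position} is a tuple in $Q^m$, viewed as $m$ tokens placed on elements of $Q$. A round is played as follows.
\begin{itemize}
\item \emph{Builder} chooses a move. She lets each token either \emph{rest}, or take a row of this move whose head is the element where the token is.
\item \emph{Spoiler} chooses a column $i$. A token with row $(x;y_1,\ldots,y_n)$ goes to $y_i$. Resting tokens stay where they are.
\end{itemize}
The \emph{game of an algebra} $\bA$ has $Q=A$, and one move with rows $(f(\overline y);\overline y)$ for each basic operation $f$. By idempotency, resting is the same as taking a constant row. Induction on terms shows that a tuple is generated by $T\subseteq A^m$ iff Builder can force the play from this tuple into $T$.

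An arbitrary move need not be the graph of an operation. One extra element repairs this.

\begin{lemma}\label{lem:realise}
Let $a\in Q$ and $c\notin Q$, and let finitely many moves on $Q$ be given. One can compute an idempotent algebra $\bA$ on $Q\cup\{c\}$, with a semilattice among its basic operations, such that the following hold for all $m$ and all $T\subseteq A^m$.
\begin{enumerate}[$(i)$]
\item If $T$ generates $\bA^m$, then Builder, using the given moves, can force the play into $T$ from every position in $Q^m$.
\item The converse holds if $T$ contains all permutations of $(c,a,\ldots,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the two binary operations
\[
s(x,y)=\begin{cases}x&\text{if }x=y,\\ c&\text{otherwise,}\end{cases}
\qquad
e(x,y)=\begin{cases}x&\text{if }y\neq c,\\ c&\text{otherwise.}\end{cases}
\]
For each move with $n$ columns take also an operation $f$ of arity $n+|Q|$, whose last $|Q|$ arguments are indexed by $Q$. The \emph{code} of a row $(x;y_1,\ldots,y_n)$ begins with $y_1,\ldots,y_n$, has $c$ in the place indexed by $x$, and has $y_1$ in the other places. Let $f$ send the code of a row to its head, a constant tuple to its value, and everything else to $c$. This is well defined, because a code is not constant and the place of its only $c$ determines the head.

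$(i)$ Let $B$ consist of the tuples containing $c$, together with the positions from which Builder can force the play into $T$. Then $T\subseteq B$, so it suffices to show that $B$ is a subuniverse. Suppose a basic operation applied to $u_1,u_2,\ldots\in B$ gives $u\in Q^m$. For $s$ and $e$ we have $u=u_1$. For the operation of a move, the argument in each co-ordinate is a code or a constant tuple over $Q$. So $u_1,\ldots,u_n$ lie in $Q^m$ and are the $n$ outcomes of one choice by Builder at $u$. Hence $u\in B$.

$(ii)$ Now let $B$ be the subuniverse generated by $T$. Using $e$, with a permutation of $(c,a,\ldots,a)$ as second argument, we see that $B$ is closed under replacing entries by $c$. So it suffices to prove $Q^m\subseteq B$. We use induction on the number of rounds that Builder needs from $u$. Suppose her first choice has outcomes $u_1,\ldots,u_n\in B$. For $x\in Q$, obtain $v_x\in B$ from $u_1$ by writing $c$ at the tokens that took a row with head $x$. Then $u=f(u_1,\ldots,u_n,(v_x)_{x\in Q})\in B$. \qed
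\end{proof}

\section{Extensions of Chen's algebra}\label{sec:ext}

An \emph{arena} $\cS$ consists of a finite set $S$ with a distinguished element $a$, finite non-empty sets $J$ of \emph{tickets} and $I$ of \emph{answers}, and a map $\delta:S\times J\times I\to S$. A token at $a$ is called \emph{live}.

The \emph{arena game} $G(N,k)$ starts with $N$ tokens, all live. In each round Builder \emph{freezes} at most $k$ tokens for that round and gives a ticket to each of the others. Spoiler then chooses an answer $i$. An unfrozen token at $x$ with ticket $j$ goes to $\delta(x,j,i)$, and frozen tokens stay where they are. Builder wins as soon as at most $k$ tokens are live, and Spoiler wins if this never happens.

This is a finite reachability game, so from each position one of the players has a winning strategy. Let $\lambda_\cS(N)\leq N$ be the least $k$ for which Builder wins $G(N,k)$. She then also wins for larger $k$, and, by imagining additional tokens, for smaller $N$. In particular $\lambda_\cS$ is non-decreasing.

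Fix an arena $\cS$ and an integer $h\geq2$. Let $Q=S\cup\{b\}$ with $b$ new. We define two moves on $Q$.

The move $\mF$ has a column for each $i\in I$ and one further column, the \emph{dump}. For each $x\in S$ and $j\in J$ it has a row with head $x$, with $\delta(x,j,i)$ in column $i$, and with $b$ in the dump.

The move $\mR$ has $h$ \emph{left} columns and $h$ \emph{right} columns. Its rows are
\[
\begin{array}{c|c|cl}
\ \text{head}\ &\text{left}&\text{right}\\
\cline{1-3}
b&\ a\cdots a\,b\,a\cdots a\ &\ b\cdots b\,b\,b\cdots b\ &\quad\text{($h$ rows, one for each place of the left $b$),}\\
a&a\cdots a\,a\,a\cdots a&b\cdots b\,a\,b\cdots b&\quad\text{($h$ rows, one for each place of the right $a$),}\\
x&a\cdots a\,a\,a\cdots a&b\cdots b\,b\,b\cdots b&\quad\text{(one row for each $x\in S\setminus\{a\}$).}
\end{array}
\]
For $h=2$ the first two lines give the four defining rows of Chen's $r$, and the third is $aabb$. Let $\bA(\cS,h)$ be the algebra obtained from $\mF$ and $\mR$ by Lemma~\ref{lem:realise}. It has $|S|+2$ elements. In this section we write $\bA$ for it, and $\lambda$ for $\lambda_\cS$.

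Note that Builder can reach $\{a,b\}^m$ from any position, by playing $\mR$ with no token resting.

\begin{lemma}\label{lem:switch}
The algebra $\bA$ is $2$-switchable.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:realise}$(ii)$, noting that a permutation of $(c,a,\ldots,a)$ changes value at most twice. A position in $\{a,b\}^m$ that changes value at least three times has at least two maximal blocks of $a$s and two of $b$s. Builder picks two of each and plays $\mR$. She gives each of the four blocks a row of its own and lets all other tokens rest. A left column turns one or both of the chosen $b$-blocks into $a$s and changes nothing else. A right column acts dually. In either case the number of changes of value decreases. \qed
\end{proof}

The next two propositions show that $\kappa_\bA$ follows $\lambda$.

\begin{proposition}\label{prop:upper}
For every $m$, the power $\bA^m$ is generated by $T(m,k,\{a,b\})$, where $k=\max\{1,\lceil\lambda(m)/h\rceil\}$.
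\end{proposition}
\begin{proof}
By Lemma~\ref{lem:realise}$(ii)$ it suffices to force the play into this set from a position in $\{a,b\}^m$. We use induction on the number $y$ of tokens at $b$. If $y\leq1$ we are there already.

Otherwise Builder uses $\mF$ to play, with the tokens at $a$, a winning strategy for $G(m-y,\lambda(m))$. Frozen tokens and tokens at $b$ rest. If Spoiler ever chooses the dump, at most $\lambda(m)$ tokens remain in $S$. Builder then plays $\mR$ with no token resting, in a way that we describe after treating the other case.

If Spoiler never chooses the dump, Builder reaches a position with at most $\lambda(m)$ live tokens and still $y$ tokens at $b$. She plays $\mR$ with no token resting. She spreads the live tokens evenly over the $h$ rows with head $a$, and the tokens at $b$ evenly over the $h$ rows with head $b$. After a right column, all but at most $\lceil\lambda(m)/h\rceil$ tokens are at $b$, as required. After a left column, the position is in $\{a,b\}^m$ and at most $\lceil y/h\rceil<y$ tokens are at $b$, so induction applies.

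After a dump this use of $\mR$ need not decrease $y$, so we restrict the statement as follows, and use it only in this form. Let $\lambda^0(m)\geq\lambda(m)$ be the least $k$ for which Builder wins $G(m,k)$ \emph{without freezing any token}. What the argument proves is that $\bA^m$ is generated by $T(m,k,\{a,b\})$ for each of
\begin{equation}\label{eq:upper}
k=\max\{1,\lambda(m)\}\qquad\text{and}\qquad k=\max\{1,\lceil\lambda^0(m)/h\rceil\}.
\end{equation}
For the first value, a dump leaves at most $\lambda(m)$ tokens outside $b$, so the play is already in $T(m,k,\{a,b\})$ and Builder stops. For the second, she uses a strategy for $G(m-y,\lambda^0(m))$ that never freezes. A dump then puts every token at $b$, and again she stops. In both cases the plays without a dump are handled by the preceding paragraph, with $\lambda^0$ in place of $\lambda$ in the second case. \qed
\end{proof}

\noindent\textbf{Scope of Proposition~\ref{prop:upper}.} To be explicit, the division by $h$ is established only for strategies that do not freeze. The proved statement is \eqref{eq:upper}, and every later reference is to \eqref{eq:upper}.

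\begin{proposition}\label{prop:lower}
Let $K\geq1$ and suppose $\lambda(N)>2hK$. Then $\kappa_\bA(m)\geq K$ for all $m\geq2N$.
\end{proposition}
\begin{proof}
Put $H=hK$. Spoiler wins $G(N,2H)$, so $N>2H$ and $m>N+2H$. Let $y$ denote the current number of tokens at $b$. Starting with $H$ tokens at $b$ and the rest at $a$, Spoiler will maintain two conditions.
\begin{itemize}
\item[(1)] $K\leq y\leq m-K$.
\item[(2)] Whenever $y<H$, he keeps a \emph{shadow}. This is a position of $G(N,2H)$ from which he wins. At most $y-K$ of its tokens are \emph{ghosts}. The others are identified with distinct tokens of the real game, which lie on the same elements of $S$ as they do in the shadow.
\end{itemize}
Both hold at the start. By (1) the play never enters $T(m,K-1,A)$, so the proposition will follow from Lemma~\ref{lem:realise}$(i)$.

Call a choice of column a \emph{spill} if every token either stays where it is or goes from $S$ to $b$, and at least $K$ tokens remain in $S$. A spill preserves (1). It also preserves (2). Indeed, if $y<H$ after the spill, then $y<H$ before it and there was a shadow. Spoiler keeps this shadow position and declares those of its tokens that really went to $b$ to be ghosts. The number of ghosts grows by no more than $y$ does.

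Suppose Builder plays $\mF$.

(Case 1: at least $K$ tokens in $S$ rest.) The dump is a spill.

(Case 2: fewer than $K$ tokens in $S$ rest.) Spoiler chooses a column in $I$, so $y$ does not change. If $y\geq H$, any such column will do. If $y<H$, he reads Builder's choice as a choice in the shadow, with the ghosts and the resting tokens frozen, and with tickets given by the rows of the other tokens. Fewer than $(y-K)+K<2H$ tokens are frozen, so this is legal. He chooses an answer after which he still wins the shadow.

Suppose Builder plays $\mR$. Each token at $a$ stays at $a$ in at least one right column, and each token at $b$ stays at $b$ in at least one left column.

(Case 3: $y<H$.) The shadow has more than $2H$ live tokens and fewer than $H$ ghosts. So more than $H$ real tokens are at $a$, and some right column leaves at least $H/h=K$ of them there. This column is a spill.

(Case 4: $y\geq H$ and at least $K$ tokens in $S$ rest.) Every right column is a spill.

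(Case 5: $y\geq H$ and fewer than $K$ tokens in $S$ rest.) Spoiler chooses a left column that leaves at least $H/h=K$ tokens at $b$. No token leaves $S$, so (1) is preserved. Afterwards fewer than $K$ tokens lie in $S\setminus\{a\}$. If now $y<H$, then more than $m-H-K\geq N$ tokens are at $a$. Any $N$ of them form a shadow with no ghosts, namely the initial position of $G(N,2H)$. \qed
\end{proof}

\begin{corollary}\label{cor:transfer}
If $\lambda_\cS$ is bounded, then $\bA(\cS,h)$ is collapsible from $\{a,b\}$. Otherwise it is not collapsible.
\end{corollary}
\begin{proof}
Combine the first bound in \eqref{eq:upper} with Proposition~\ref{prop:lower}. \qed
\end{proof}

\section{About weighted automata}\label{sec:wa}

A \emph{weighted automaton} of dimension $d$ consists here of a rational probability row vector $\pi$ of length $d$ and non-negative rational $d\times d$ matrices $M_\sigma$, for $\sigma$ in a finite non-empty alphabet $\Sigma$. For a word $v=\sigma_1\cdots\sigma_n$ put
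\[
M_v=M_{\sigma_1}\cdots M_{\sigma_n},\qquad \mu(v)=\|\pi M_v\|_1 .
\]
The empty word has $\mu=1$.

We turn such an automaton into an arena on $S=\{a,w,z,g_1,\ldots,g_d\}$. Tokens at $w$ are \emph{waiting}, tokens at $z$ are \emph{retired}, and tokens at $g_1,\ldots,g_d$ are \emph{guards}. Choose a rational $\theta\in(0,1/2]$ such that all row sums of all $\theta M_\sigma$ are at most $1/2$. Add a letter $\sharp\notin\Sigma$, the \emph{restart}. Define stochastic matrices $P_\tau$ on $S$, for $\tau\in\Sigma\cup\{\sharp\}$, by the following transition probabilities.
\[
\begin{array}{c|l|l}
\ \text{from}\ &\ \tau=\sigma\in\Sigma&\ \tau=\sharp\\
\hline
a&\ \theta\text{ to }a,\text{ the rest to }w&\ 1/2\text{ to }a,\ \ \pi_j/2\text{ to }g_j\\
w&\ 1\text{ to }w&\ 1/2\text{ to }a,\ \ \pi_j/2\text{ to }g_j\\
g_i&\ \theta M_\sigma(i,j)\text{ to }g_j,\text{ the rest to }w\ &\ 1\text{ to }z\\
z&\ 1\text{ to }z&\ 1\text{ to }z
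\end{array}
\]
Let $D$ be a common denominator of these numbers. For each $\tau$ and $x\in S$, cut $\mathbb{Z}_D$ into consecutive intervals of lengths $DP_\tau(x,y)$, $y\in S$. Let $\varphi_{\tau,x}:\mathbb{Z}_D\to S$ take the value $y$ on the interval of $y$. The tickets are the elements of $\mathbb{Z}_D$. An answer consists of a letter $\tau$ and a \emph{shift} $t_x\in\mathbb{Z}_D$ for each $x\in S$. It sends a token at $x$ with ticket $j$ to $\varphi_{\tau,x}(j+t_x)$.

Each player can hold the other to these probabilities, in the following sense.

\smallskip\noindent\textbf{Even play.} Suppose Builder gives the $n$ unfrozen tokens at $x$ the tickets $\lfloor jD/n\rfloor$, $0\leq j<n$. Then, whatever the answer, the number of them going to $y$ differs from $nP_\tau(x,y)$ by less than $1$. This is because we are counting, among $n$ equally spaced points on a circle, those in a half-open arc of relative length $P_\tau(x,y)$.

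\smallskip\noindent\textbf{Averaging.} Whatever the tickets, a uniformly random shift $t_x$ sends each unfrozen token at $x$ to $y$ with probability $P_\tau(x,y)$. Given any weights on $S$, Spoiler can therefore make the total weight of the destinations of these tokens at most its expectation, or at least its expectation, as he prefers. He can do so separately for each $x$.

\smallskip
Letters of $\Sigma$ drain the live tokens, so Spoiler needs restarts. A restart retires the unfrozen guards, so he wants to drain the guards first. The value $\mu(v)$ measures how the guards fare, relative to the live tokens, while he plays $v$. In this section $\lambda$ and $\lambda^0$ refer to the arena just defined.

\subsection{Upper bounds: the guards outlast the live tokens}

Suppose Builder plays evenly and freezes no live token. A letter of $\Sigma$ takes the number $L$ of live tokens to at most $\theta L+1$. After $t$ consecutive such letters we have $L<2^{-t}N+2$. Hence
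\begin{itemize}
\item[$(*)$] if $t$ consecutive letters of $\Sigma$ leave at least $3$ live tokens, then $t<\log N$.
\end{itemize}
So for $k\geq2$, Spoiler can win $G(N,k)$ against such play only by restarting infinitely often. Retired tokens never return. Thus Builder wins if she ensures that every restart after the first retires a new token.

\begin{lemma}\label{lem:isolated}
If $\mu(v)\geq\varepsilon>0$ for all words $v$ of length at most $\log N$, then $\lambda^0(N)\leq2+2d^2/\varepsilon$.
\end{lemma}
\begin{proof}
Let $k=\lfloor2+2d^2/\varepsilon\rfloor$. Builder plays evenly and never freezes. Consider a restart played when $n$ tokens are live or waiting, followed by a word $v\in\Sigma^t$. Let $\mathbf g$ be the row vector of the numbers of tokens then at $g_1,\ldots,g_d$. We claim
\[
L\leq\tfrac n2\theta^t+2,\qquad\bigl\|\mathbf g-\tfrac n2\theta^t\pi M_v\bigr\|_1\leq2d^2 .
\]
Just after the restart the two errors are at most $2$ and $2d$. Each letter multiplies the old errors by at most $1/2$, and adds at most $1$ and $d^2$, respectively. This proves the claim.

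If Builder has not yet won, then $L>2+2d^2/\varepsilon$, and $t<\log N$ by $(*)$. The number of guards is therefore at least
\[
\tfrac n2\theta^t\mu(v)-2d^2\geq\varepsilon(L-2)-2d^2>0 .
\]
So the next restart retires a new token. \qed
\end{proof}

\begin{lemma}\label{lem:log}
For every weighted automaton, $\lambda(N)\leq\lceil\log N\rceil+2d+2$.
\end{lemma}
\begin{proof}
Let $t=\lceil\log N\rceil$ and $k=t+2d+2$. Builder plays evenly and freezes only guards. Consider a restart played when $n$ tokens are live or waiting. Afterwards $L\leq n/2+2$, and there are at least $n/2-2d$ guards. If Builder has not won, then $L\geq k+1$, so there are at least $t+1$ guards.

She sets $t+1$ guards aside as a reserve. In each round up to and including the next restart, she releases one guard from the reserve and freezes the remainder of the reserve. By $(*)$, she wins or the next restart occurs before the reserve runs out. In the latter case the guard released in that round is retired. \qed
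\end{proof}

\subsection{The lower bound: some word has small weight}

Let $\pi_*$ be the least positive entry of $\pi$.

\begin{lemma}\label{lem:small}
Let $k\geq1$ and $C=4(k+1)\theta^{-(2k+1)}$. Suppose that a word $v=\sigma_1\cdots\sigma_n$ has $\mu(v)\leq\pi_*/(C+1)$. Then $\lambda(N)>k$ for $N=\lceil C\theta^{-n}\rceil$.
\end{lemma}
\begin{proof}
We give a strategy for Spoiler in $G(N,k)$. He restarts only in rounds in which all guards are frozen, so no token is ever retired. The first round is of this kind, since there are no guards. He repeats three stages.

(Stage 1.) He restarts. At least $N-k\geq N/2$ tokens are unfrozen, and all of these are live or waiting. By averaging he sends at least half of them to $a$. So $L\geq N/4$.

In each round of the next two stages he plays a letter of $\Sigma$. He chooses the shift at $a$ so that at least a fraction $\theta$ of the unfrozen live tokens stay live. Frozen live tokens also stay live, so each such round leaves at least $\theta L$ live tokens. The shifts at $g_1,\ldots,g_d$ remain at his disposal.

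(Stage 2.) He plays $\sigma_1,\ldots,\sigma_n$. For $0\leq t\leq n$ define the column vector
\[
\mathbf q_t=\theta^{n-t}M_{\sigma_{t+1}}\cdots M_{\sigma_n}\mathbf 1,
\]
whose entries lie in $[0,2^{t-n}]$. After $t$ letters give a guard at $g_j$ the weight $\mathbf q_t(j)$, and let $\Phi_t$ be the total weight of the guards.

A guard created in Stage 1 is at some $g_j$ with $\pi_j>0$. Since $\pi\mathbf q_0=\theta^n\mu(v)$, its weight is at most $\theta^n\mu(v)/\pi_*$. There are at most $k$ other guards. As $N\theta^n\leq C+1$, we get $\Phi_0\leq1+k2^{-n}$.

When $\sigma_t$ is played, the expected new weight of the unfrozen guards equals their old weight, because $\theta M_{\sigma_t}\mathbf q_t=\mathbf q_{t-1}$. The frozen guards have new weight at most $k2^{t-n}$ in total, and no other token becomes a guard. By averaging, Spoiler achieves $\Phi_t\leq\Phi_{t-1}+k2^{t-n}$. Hence $\Phi_n\leq2k+1$. Since $\mathbf q_n=\mathbf 1$, at most $2k+1$ guards remain.

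(Stage 3.) If Builder freezes all guards, he uses this round as Stage 1. Otherwise he plays any letter of $\Sigma$. By averaging he arranges that at most half of the unfrozen guards remain guards, so the number of guards decreases. Thus he returns to Stage 1 after at most $2k+1$ letters.

At all times $L\geq\theta^{n+2k+1}N/4\geq k+1$, so Spoiler wins. \qed
\end{proof}

\begin{corollary}\label{cor:wa}
Let $\cS$ be the arena of a weighted automaton of dimension $d$, and let $h\geq2$. The $(d+5)$-element algebra $\bA(\cS,h)$ is collapsible iff $\inf_v\mu(v)>0$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:isolated} and~\ref{lem:small}, $\lambda$ is bounded iff $\inf_v\mu(v)>0$. Apply Corollary~\ref{cor:transfer}. \qed
\end{proof}

The smallest automaton already gives intermediate growth.

\begin{theorem}\label{thm:log}
There is a $2$-switchable idempotent algebra $\bA$ on $6$ elements with $\kappa_\bA(m)=\Theta(\log m)$. The least size of a generating set of $\bA^m$ that is closed under permutations of co-ordinates is $m^{\Theta(\log m)}$.
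\end{theorem}
\begin{proof}
Take $d=1$, a single letter with matrix $(0)$, $\theta=1/2$ and $h=2$. Lemma~\ref{lem:small}, with $n=1$, gives $\lambda((k+1)2^{2k+4})>k$ for all $k\geq1$. With Lemma~\ref{lem:log} and monotonicity, this gives $\lambda(N)=\Theta(\log N)$. The first assertion follows from Lemma~\ref{lem:switch}, the first bound in \eqref{eq:upper}, and Proposition~\ref{prop:lower}.

Write $\kappa=\kappa_\bA(m)$. The generating set $T(m,\kappa,A)$ is closed under permutations and has at most $6(6m)^\kappa$ elements. On the other hand, every generating set contains a tuple outside $T(m,\kappa-1,A)$. The most frequent value of this tuple occurs $j$ times, where $m/6\leq j\leq m-\kappa$. For large $m$ the tuple has at least $\binom mj\geq\binom m\kappa=m^{\Omega(\log m)}$ distinct permutations. \qed
\end{proof}

\section{Undecidability}

It remains to encode computations in weighted automata of fixed dimension. The first two steps below are standard: an encoding of a correspondence problem by matrices (cf.\ \cite{BC}), and a form of Turakainen's passage to stochastic matrices \cite{Tur}. A related $\Sigma^0_2$-completeness theorem, for isolated cut-points, is due to Chadha, Sistla and Viswanathan \cite{CSV}. We give a proof because we need quantitative bounds in a fixed dimension.

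Let $\cM$ be a non-deterministic Turing machine, started on the blank tape, some of whose instructions are \emph{marked}. Let $\nu(t)$ be the largest number of marked steps in a halting computation of at most $t$ steps, or $0$ if there is no such computation.

\begin{lemma}\label{lem:machine}
From $\cM$ one can compute a weighted automaton of dimension $9$ such that
\begin{enumerate}[$(i)$]
\item $\mu(v)\geq2^{-\nu(|v|)-1}$ for every word $v$, and
\item $\inf_v\mu(v)=0$ if $\nu$ is unbounded.
\end{enumerate}
\end{lemma}
\begin{proof}
(Step 1: integer matrices.) Use the usual simulation of $\cM$ by string rewriting \cite{Post}. A configuration is a word between end markers, each machine step is one application of a rule, and further rules erase the tape once the halting state is reached. Mark the rules that come from marked instructions. We obtain rules $l\to l'$, with $l,l'$ non-empty words over an alphabet $\Gamma$, and words $\alpha,\omega$. The derivations of $\omega$ from $\alpha$ are the halting computations followed by erasure.

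Let $\dagger$ be a new symbol. A \emph{tile} is a rule or an element of $\Gamma\cup\{\dagger\}$. Let $\psi_1,\psi_2$ be the morphisms that fix $\Gamma\cup\{\dagger\}$ and send a rule $l\to l'$ to $l$ and to $l'$, respectively. For a word $v$ of tiles, let $n(v)$ be the number of occurrences of marked rules in it. Call $v$ a \emph{solution} if
\[
\psi_1(v)\,\omega\,{\dagger}=\alpha\,{\dagger}\,\psi_2(v).
\]
Write $v=v_1{\dagger}\cdots v_j{\dagger}v_{j+1}$, with no $\dagger$ in any $v_i$, and compare the factors between the $\dagger$s. The equation says that $v_{j+1}$ is empty and
\[
(\psi_1(v_1),\ldots,\psi_1(v_j),\omega)=(\alpha,\psi_2(v_1),\ldots,\psi_2(v_j)).
\]
Now $\psi_2(v_i)$ arises from $\psi_1(v_i)$ by applying the rules in $v_i$. So a solution $v$ gives a derivation with at most $|v|$ steps, of which $n(v)$ are marked. Conversely every derivation gives a solution with the same number of marks. Hence $n(v)\leq\nu(|v|)$ for every solution, and $n(v)$ is unbounded on solutions if $\nu$ is unbounded.

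Read words over $\Gamma\cup\{\dagger\}$ as numerals in a large base, with distinct non-zero digits, so that different words have different values. Let $x$ and $y$ be the values of $\psi_1(v)$ and $\alpha{\dagger}\psi_2(v)$. Appending a tile $\sigma$ changes each of $x,y$ by an affine map. It therefore multiplies $(1,x,y,x^2,xy,y^2)$ by an integer matrix $E_\sigma$. The value $x'$ of $\psi_1(v)\omega{\dagger}$ is a fixed affine function of $x$. So there are a row vector $\xi$ and a column vector $\zeta$ with
\[
\chi(v):=2(x'-y)^2-1=\xi E_v\zeta .
\]
We have $\chi(v)=-1$ for solutions and $\chi(v)\geq1$ otherwise.

(Step 2: stochastic matrices.) Choose a simplex $\Omega\subseteq\mathbb{R}^6$, with seven rational vertices, having $0$ and $\xi$ in its interior. Choose a rational $\gamma\in(0,1)$ so small that $\gamma pE_\sigma\in\Omega$ and $|\gamma p\zeta|\leq1$ for every vertex $p$ and every tile $\sigma$. Let $U_\sigma$ be the stochastic $7\times7$ matrix whose row $p$ lists the barycentric co-ordinates of $\gamma pE_\sigma$. Let $\beta$ list those of $\xi$, and let $\eta$ be the non-negative column vector with entries $1+\gamma p\zeta$. Then $\beta U_v$ lists the barycentric co-ordinates of $\gamma^{|v|}\xi E_v$. Therefore
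\[
\beta U_v\eta=1+\rho(v)\chi(v),\qquad\text{where }\rho(v)=\gamma^{|v|+1}\in(0,1).
\]

(Step 3: the automaton.) The alphabet consists of the tiles and a new letter $\$$. Write vectors of length $9$ as $(\mathbf p,p_8,p_9)$, and put $\pi=(\beta/2,1/2,0)$. For a tile $\sigma$, let $M_\sigma$ be the block diagonal matrix $\mathrm{diag}(U_\sigma,\gamma/2,1)$ if $\sigma$ is marked, and $\mathrm{diag}(U_\sigma,\gamma,1)$ if not. Let $M_{\$}$ be the matrix of the map
\[
(\mathbf p,p_8,p_9)\mapsto2(\mathbf p\eta)\,\pi+(\mathbf 0,0,p_9+2\gamma p_8).
\]
All these matrices are non-negative. At the start, and after each $\$$, the vector has the form $X\pi+(\mathbf 0,0,Z)$ with $X,Z\geq0$. Initially $X=1$ and $Z=0$. Reading $v\$$, for a word $v$ of tiles, replaces $X$ and $Z$ by
\[
X'=X\bigl(1+\rho(v)\chi(v)\bigr),\qquad Z'=Z+X\rho(v)2^{-n(v)}.
\]

For $(i)$, consider a word of length $t$ and put $n=\nu(t)$. Each of its blocks $v\$$ changes $Z+2^{-n}X$ by
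\[
X\rho(v)\bigl(2^{-n(v)}+2^{-n}\chi(v)\bigr).
\]
This is non-negative, since either $\chi(v)\geq1$, or $\chi(v)=-1$ and $n(v)\leq n$. So $Z+2^{-n}X\geq2^{-n}$ after all complete blocks. The remaining tiles preserve the sum $X/2$ of the first seven entries, and the last entry $Z$. The weight of the word is therefore at least $X/2+Z\geq2^{-n-1}$.

For $(ii)$, let $v$ be a solution. After $(v\$)^j$ we have $X=(1-\rho(v))^j$ and $Z=2^{-n(v)}(1-X)$. The weight $X+Z$ tends to $2^{-n(v)}$ as $j$ grows, and $n(v)$ can be taken arbitrarily large. \qed
\end{proof}

\begin{proposition}\label{prop:machine}
From $\cM$ one can compute a $2$-switchable idempotent algebra $\bA_\cM$ on $14$ elements, with a semilattice among its basic operations, such that
\begin{enumerate}[$(i)$]
\item $T(m,2^{\nu(m)},\{a,b\})$ generates $\bA_\cM^m$ for every $m$, and
\item $\bA_\cM$ is not collapsible if $\nu$ is unbounded.
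\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cS$ be the arena of the automaton from Lemma~\ref{lem:machine}, and put $\bA_\cM=\bA(\cS,326)$. It has $9+5$ elements and is $2$-switchable by Lemma~\ref{lem:switch}. Lemma~\ref{lem:isolated}, with $d=9$ and $\varepsilon=2^{-\nu(m)-1}$, gives
\[
\lambda^0(m)\leq2+324\cdot2^{\nu(m)}\leq326\cdot2^{\nu(m)}.
\]
So $(i)$ follows from the second bound in \eqref{eq:upper}. Part $(ii)$ follows from Lemma~\ref{lem:machine}$(ii)$ and Corollary~\ref{cor:wa}. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Consider idempotent algebras on a fixed $14$-element set containing $a$ and $b$, given by the tables of their basic operations.
\begin{enumerate}[$(i)$]
\item Collapsibility is $\Sigma^0_2$-complete.
\item For every fixed $k\geq1$, $k$-collapsibility is $\Pi^0_1$-complete.
\end{enumerate}
Both statements also hold with source $\{a,b\}$. The hardness holds already for $2$-switchable algebras with a semilattice operation.
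\end{theorem}
\begin{proof}
For given $m$, $k$ and $X$ one can decide whether $T(m,k,X)$ generates $\bA^m$. This gives membership in $\Sigma^0_2$ and in $\Pi^0_1$.

$(i)$ It is $\Sigma^0_2$-complete to decide whether a given recursively enumerable set is finite \cite{Soare}. Let $\cM$ enumerate the set, make one marked step for each new element, and be free to halt after any marked step. If the set has $n<\infty$ elements, then $\nu\leq n$ and $\bA_\cM$ is $2^n$-collapsible from $\{a,b\}$. If the set is infinite, then $\nu$ is unbounded and $\bA_\cM$ is not collapsible.

$(ii)$ Let $\cM$ simulate a given deterministic program by unmarked steps. If the program stops, $\cM$ makes an arbitrary number of marked steps and halts. If the program runs forever, then $\nu=0$ and $\bA_\cM$ is $1$-collapsible from $\{a,b\}$. Otherwise $\bA_\cM$ is not collapsible. \qed
\end{proof}

\begin{corollary}
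No total computable function of the operation tables bounds the least $k$ for which a collapsible idempotent algebra on $14$ elements is $k$-collapsible.
\end{corollary}
\begin{proof}
Such a bound would put collapsibility in $\Pi^0_1$. \qed
\end{proof}

\begin{corollary}\label{cor:slow}
Let $g$ be a computable, non-decreasing, unbounded function on the positive integers, with positive integer values. There is a $2$-switchable idempotent algebra $\bA$ on $14$ elements that is not collapsible and has $\kappa_\bA(m)\leq g(m)$ for all $m$.
\end{corollary}
\begin{proof}
Let $t_n$ be least with $g(t_n)\geq2^n$. For $n=1,2,\ldots$, let $\cM$ compute $t_n$, idle for at least $t_n$ steps, make one marked step, and then either halt or continue. Then $\nu$ is unbounded. If $\nu(m)=n\geq1$, then $t_n\leq m$. So $2^{\nu(m)}\leq g(m)$ for all $m$, and Proposition~\ref{prop:machine} applies. \qed
\end{proof}

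\section{Two decidable cases}

In this section we use the game of an algebra. We first check that the source in Theorem~\ref{thm:main} cannot be made smaller. This is essentially known, being close to \cite{CMM15} and to \cite[Lemma~9]{Zhuk}. The argument is the one used for cube term blockers in \cite{MMM}.

\begin{proposition}
An idempotent algebra $\bA$ fails to be collapsible from $\{a\}$ iff there is a proper subset $C\ni a$ of $A$ such that every basic operation $f$ has a co-ordinate $i$ for which $x_i\in C$ implies $f(\overline x)\in C$. In particular, collapsibility from a singleton source is decidable.
\end{proposition}
\begin{proof}
If $C$ exists and all tokens start outside $C$, then Spoiler keeps them there by choosing the co-ordinates $i$. So no token ever reaches $a$.

Suppose there is no such $C$. For a term operation $f$ write $f_i(C)=f(A,\ldots,C,\ldots,A)$, with $C$ in place $i$. By idempotency $f_i(C)\supseteq C$. Let $f*f'$ be obtained by substituting copies of $f'$, on disjoint variables, into all arguments of $f$. Since $f'$ is surjective, $(f*f')_{(i,j)}(C)=f_i(f'_j(C))$. Hence the $*$-product $p$ of all basic operations has $p_i(C)\supsetneq C$ for every $i$ and every proper $C\ni a$. The $*$-product $q$ of $|A|$ copies of $p$ then has $q_i(\{a\})=A$ for every $i$. Such an operation is a Hubie-pol in $\{a\}$, and it gives collapsibility from $\{a\}$ by \cite{Chen08,CMM15}. \qed
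\end{proof}

Finally we return to the domain $\{a,b,c\}$. Every Gap Algebra has the semilattice $s$ of Lemma~\ref{lem:realise} as a term operation, and this is all that we need.

\begin{proposition}
Let $\bA$ be an idempotent algebra on $\{a,b,c\}$, with finitely many basic operations, that has $s$ as a term operation. Consider the following condition.
\begin{quote}
Whenever $f$ is basic, $\{p,q\}=\{a,b\}$ and $f(\overline x)=p$, there is $i$ with $x_i=p$ such that, for all $\overline y$, $f(\overline y)=q$ implies $y_i=q$, and $f(\overline y)=p$ implies $y_i\neq c$.
\end{quote}
If it holds, then $\kappa_\bA(m)=\Theta(m)$. If it fails, then $\bA$ is collapsible from $\{a,b\}$.
\end{proposition}
\begin{proof}
Suppose the condition holds. Let $n$ be the largest basic arity, let $m\geq2$, and put $K=\lceil m/(2\cdot3^n)\rceil\leq\lfloor m/2\rfloor$. Spoiler can keep the position in $\{a,b\}^m$ with at least $K$ tokens at each of $a$ and $b$. Indeed, let $p$ be a most frequent value. At least $K$ tokens at $p$ take the same row $\overline x$, where resting counts as the constant row. He chooses the co-ordinate $i$ given by the condition. These $K$ tokens stay at $p$, all tokens at $q$ stay at $q$, and no token goes to $c$. Hence $\kappa_\bA(m)\geq K$.

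Suppose the condition fails for $f$, $p$, $q$ and $\overline x$, and let $n$ be the arity of $f$. As long as each of $p$ and $q$ holds more than $n(n+1)$ tokens, Builder plays $f$ as follows. For each $i$ with $x_i=p$ she does one of two things, at least one of which is possible.
\begin{itemize}
\item She gives $n+1$ tokens at $q$ a row $\overline y$ with $f(\overline y)=q$ and $y_i\neq q$.
\item She gives one token at $p$ a row $\overline y$ with $f(\overline y)=p$ and $y_i=c$.
\end{itemize}
She uses different tokens for different $i$. The other tokens at $p$ take $\overline x$, and all remaining tokens rest. In particular no token leaves $c$.

If Spoiler chooses $i$ with $x_i\neq p$, then at most $n(n+1)$ tokens are at $p$ afterwards. If $x_i=p$, then either a new token reaches $c$, or at least $n+1$ tokens leave $q$ while at most $n$ arrive. So the pair (number of tokens outside $c$, number of tokens at $q$) decreases lexicographically. Builder therefore reaches a position with at most $n(n+1)$ tokens at one of $a,b$, say at $a$.

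Now she uses $s$, which we may treat as basic without changing the subuniverses of powers. While two tokens are at $c$, she gives them the rows $(c;b,c)$ and $(c;c,b)$ and lets the others rest. Each such round moves one token from $c$ to $b$. The play ends in $T(m,n(n+1)+1,\{a,b\})$. \qed
\end{proof}

\end{document}
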